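# Information matrix equivalence under heavy censoring: An asymptotically most powerful goodness-of-fit test for survival copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information ratio (IR) test checks a survival copula model by comparing two estimates of the Fisher information. It uses no description of the alternative, and such a test is normally efficient in at most one direction. We prove that this limitation disappears when the probability of observing an event is of order $\varepsilon\to0$. For a smooth one-parameter family satisfying a curvature condition, the log-likelihood ratio of every smooth exchangeable alternative at the detection boundary is asymptotically an affine function of the IR statistic. The same holds for $p$-parameter Archimedean families against smooth Archimedean alternatives. The one-sided IR test with Kaplan–Meier margins therefore attains the power of a Neyman–Pearson test that knows the alternative, the margins and the censoring times. For clusters of size $d$, the required sample size has order $\varepsilon^{-w}$ with $w=2(p+2)-\min(p+2,d)$. We find the exact constants, identify a Poisson limit in larger clusters, and show that choosing between two families by their $P$-values is locally minimax in the normal regime.

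## 1 Introduction

For a regular log-likelihood $\ell(\theta)$, the sensitivity matrix $\mathbf S=E[-\ell_{\theta\theta}]$ and the variability matrix $\mathbf V=E[\ell_\theta\ell_\theta^\top]$ coincide when the model is correct. White (1982) turned this information matrix equivalence into a specification test. Zhou et al. (2012) proposed the information ratio (IR) statistic, an estimate of $\operatorname{tr}(\mathbf S^{-1}\mathbf V)$. Huang and Prokhorov (2014) and Zhang et al. (2016) developed such tests for copulas with complete data.

A semiparametric survival copula model states that
$$\Pr(T_1>t_1,\dots,T_d>t_d)=\mathbb C\{H_1(t_1),\dots,H_d(t_d);\theta\},\qquad\theta\in\mathbb R^p,$$
with unspecified marginal survival functions $H_r$. Zhou (2021) verified the equivalence for this model under right censoring and derived the null distribution of the IR statistic. Sun et al. (2023) treated further censoring schemes. Competing tests use the cross-ratio function (Shih, 1998; Emura et al., 2010) or a nonparametric copula estimate (Gribkova and Lopez, 2015). Escanciano and de Uña-Álvarez (2026) give omnibus tests for parametric models with incomplete data.

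Existing power theory gives little reason to expect much from a general-purpose statistic. White's test is a score test against one particular departure, random variation of the parameter (Chesher, 1984). An omnibus test has appreciable local power in only finitely many directions (Janssen, 2000), so tests are tailored to the alternatives of interest (Bickel et al., 2006). For complete data, Can et al. (2020) obtain asymptotically optimal copula tests, but the direction of the alternative must be supplied.

Accordingly, Zhou (2021) expected specialized Archimedean tests to outperform the IR test. That paper also found that Clayton and Frank copulas are hard to separate under heavy censoring, and conjectured that the shape of the censoring distribution matters as well as its rate. It proposed selecting the family with the largest $P$-value. These points lead to a common question. When the IR test has low power on heavily censored data, could another test do better?

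We show that, for smooth copulas and in the limit of heavy censoring, no test can do better. A single statistic reproduces the likelihood ratios of an infinite-dimensional class of alternatives, and the only useful prior knowledge about the alternative is one sign. We also determine the detection boundary. Checking a one-parameter family takes on the order of $\varepsilon^{-4}$ pairs or $\varepsilon^{-3}$ triples, although fitting it takes only $\varepsilon^{-2}$ clusters. At equal censoring rates, the required number of pairs differs by a factor of 60 between fixed and exponential censoring times.

The reason is that heavy censoring reveals the Taylor coefficients of the copula at the corner $(1,\dots,1)$ at different rates. Fitting $p$ parameters matches the first $p$ coefficients. The next coefficient then dominates both the departure of any alternative from the model and the second derivative of the model itself. The IR statistic measures this second derivative.

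Some ingredients have precedents. Rare-event limits were studied for logistic regression by Owen (2007) and Wang (2020). Hierarchies of information scales occur in sloppy models (Transtrum et al., 2011) and in high-noise orbit recovery (Fan et al., 2023). The link between local dependence and frailty moments is described by Oakes (1989) and Farrington et al. (2012). To our knowledge, the detection boundary and the simultaneous optimality of an information matrix test are new.

Section 2 describes the information in heavily censored data. Section 3 relates the IR statistic to the likelihood ratio, and Section 4 derives the consequences for testing and selection. Section 5 gives examples and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Information in the Presence of Heavy Censoring

### 2.1 Likelihood Function

Fix $d\ge2$ and $p\ge1$. In each cluster we observe $X_r=\min(T_r,C_r)$, $r=1,\dots,d$, and the event pattern $D=\{r:T_r\le C_r\}$. For a scale $\varepsilon=\varepsilon_n$, define
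$$Y_r=1-H_r(T_r),\qquad \varepsilon Z_r=1-H_r(C_r),\qquad A_r=1-H_r(X_r)=\min(Y_r,\varepsilon Z_r).$$
The $r$th event is observed with probability $\varepsilon EZ_r$. We identify a copula $\mathbb C$ with the function
$$K(a)=\mathbb C(1-a_1,\dots,1-a_d)=\Pr(Y_1>a_1,\dots,Y_d>a_d).$$
For any function $f$, write $f_D=(-1)^{|D|}\partial^{|D|}f/\prod_{r\in D}\partial a_r$. Given the censoring times, $(D,(A_r)_{r\in D})$ has density $K_D(A)$. The log-likelihood of a cluster is therefore $\log K_D(A)$. For $d=2$ this is the likelihood used by Zhou (2021).

### 2.2 Corner Coefficients and Regularity Conditions

Fix a cube $I=[0,\eta]^d$, where $0<\eta\le1/2$ may be arbitrarily small. Put $N=p+d+2$, and let $\|\cdot\|$ be the norm of $C^N(I)$.

**Definition 1.** A copula is *smooth* if $K\in C^N(I)$ and $K_D>0$ on $I$ for every $D$. For $p=1$, let $\mathcal A$ be the class of all smooth exchangeable copulas. For $p\ge2$, let $\mathcal A$ be the class of smooth Archimedean copulas $\psi\{\sum_r\psi^{-1}(u_r)\}$ whose generator is $C^N$ near zero.

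No smoothness is required outside $I$. Every shared frailty model whose positive frailty has $N$ finite moments belongs to $\mathcal A$.

**Definition 2.** For $1\le k\le p+1$, put
$$s_k=\min(k+1,d),\qquad w_k=2(k+1)-s_k,\qquad w=w_{p+1}.$$
The $k$th *corner coefficient* is the linear functional
$$m_k(f)=(\partial/\partial a_1)^{k+1-s_k}f_{\{1,\dots,s_k\}}(0).$$

For pairs, $m_1$ is the copula density at the corner and $m_2$ is its slope along an edge. The polynomial
$$Q_k(a)=\frac{(-1)^{s_k}}{(k+1)!}\Big\{\Big(\sum_ra_r\Big)^{k+1}-\sum_ra_r^{k+1}\Big\}$$
satisfies $m_k(Q_k)=1$. We use the following conditions.

**R1.** For each $n$ the clusters are i.i.d., the margins $H_r$ are continuous, and $(C_1,\dots,C_d)$ is independent of $(T_1,\dots,T_d)$. The margins and the joint censoring law are unknown and may depend on $n$.

**R2.** We have $\varepsilon\to0$. The law of $Z$ converges weakly to a law $G$ with $G\{(0,\infty)^d\}>0$, and $\sup_nE|Z|^q<\infty$ for every $q>0$. Also, $\max_{i\le n}\varepsilon|Z_i|\to0$ in probability.

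**R3.** The null family $\{K_\theta:\theta\in\Theta\}\subset\mathcal A$ is parametrized so that $m_j(K_\theta)=\theta_j$ for $j\le p$. The set $\Theta\subset\mathbb R^p$ is compact and convex, and $\theta\mapsto K_\theta$ is a $C^3$ map into $C^N(I)$.

**R4.** The true copula $K_n\in\mathcal A$ has $\|K_n\|$ bounded and each $K_{n,D}$ bounded away from zero on $I$, uniformly in $n$. The vector $\theta_n=(m_j(K_n))_{j\le p}$ converges to an interior point $\theta_0$ of $\Theta$. With $\Delta_n=K_n-K_{\theta_n}$ and $\gamma_n=m_{p+1}(\Delta_n)$,
$$n\varepsilon^{w+1}\|\Delta_n\|^2=o(1+n\varepsilon^w\gamma_n^2).\tag{1}$$

**R5.** We have $n\varepsilon^{w_p}\to\infty$.

Condition R2 allows arbitrary dependence among the censoring times. Its last part holds for bounded $Z$, and for uniformly exponential tails when $\varepsilon\log n\to0$. For $p=1$, R5 says that the expected number of clusters with two events diverges.

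**Remark 1.** Condition (1) is automatic when $n\varepsilon^{w+1}\to0$, a range that contains the detection boundary. For any sample size, it also holds under the null, for a fixed alternative with $\gamma_n\ne0$, and for local alternatives with $\|\Delta_n\|=O\{(n\varepsilon^w)^{-1/2}\}$.

### 2.3 Detection Limit and Limiting Information

Let $P_n$ and $P_{n,\theta}$ be the laws of the sample under $K_n$ and $K_\theta$, with the same margins and censoring law. In these laws we include all censoring times among the observations, which can only help a competing test.

**Theorem 1 (Detection limit).** *Assume R1–R4. If $n\varepsilon^w\|\Delta_n\|^2\to0$, and in particular if $n\varepsilon^w\to0$, the total variation distance between $P_n$ and $P_{n,\theta_n}$ tends to zero.*

To describe the information at this boundary, define
$$\varphi_{k,D}(x)=\mathbf 1\{|D|=s_k\}\frac{(\sum_{r\in D}x_r)^{k+1-s_k}}{(k+1-s_k)!},\qquad \bar G_D(x)=G\{z:z_r\ge x_r\text{ for }r\in D\},$$
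and
$$\Gamma_{jk}=\sum_D\frac1{K_{\theta_0,D}(0)}\int_{\mathbb R_+^D}\varphi_{j,D}\,\varphi_{k,D}\,\bar G_D\,dx,\qquad j,k\le p+1.$$
This Gram matrix is positive definite. Indeed, $\bar G_D>0$ near zero, and the $\varphi_k$ that are nonzero on a given pattern have different degrees.

Let $\Gamma_{[p]}$ be the upper left $p\times p$ block. Let $\sigma_k$ be the distance from $\varphi_k$ to the span of $\varphi_1,\dots,\varphi_{k-1}$ in this inner product. Put
$$\sigma=\sigma_{p+1},\qquad\beta=\Gamma_{[p]}^{-1}(\Gamma_{j,p+1})_{j\le p},\qquad\delta_n=\sigma\gamma_n(n\varepsilon^w)^{1/2}.$$
If $d\le p+1$ and $k=p+2-d$, then
$$\sigma^2=\frac1{(k!)^2\,\theta_{0,d-1}}\min_\pi\int_{\mathbb R_+^d}\pi(x_1+\dots+x_d)^2\,\bar G_{\{1,\dots,d\}}(x)\,dx,\tag{2}$$
where $\pi$ ranges over monic polynomials of degree $k$. If $d\ge p+2$, then $\sigma^2=\int e_{p+2}\,dG/m_{p+1}(K_{\theta_0})$, where $e_{p+2}$ is the elementary symmetric polynomial of degree $p+2$.

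## 3 Information Ratio Statistic under Heavy Censoring

### 3.1 IR Statistic

We use the two-stage procedure of Shih and Louis (1995). Let $\widehat H_r$ be the Kaplan–Meier estimator, without tail truncation. Put $\widehat A_{ir}=1-\widehat H_r(X_{ir})$ and $\ell_i(\theta)=\log K_{\theta,D_i}(\widehat A_i)$. Let $\widehat\theta$ maximize $\sum_i\ell_i(\theta)$ over $\Theta$. With derivatives evaluated at $\widehat\theta$, the statistic of Zhou (2021) is
$$R_n=\operatorname{tr}(\widehat{\mathbf S}^{-1}\widehat{\mathbf V}),\qquad\widehat{\mathbf S}=-\frac1n\sum_i\ell_{i,\theta\theta},\qquad\widehat{\mathbf V}=\frac1n\sum_i\ell_{i,\theta}\ell_{i,\theta}^\top.$$

We standardize it by the auxiliary regression device of Chesher (1983) and Lancaster (1984). Let
$$y_i=\operatorname{tr}\{\widehat{\mathbf S}^{-1}(\ell_{i,\theta\theta}+\ell_{i,\theta}\ell_{i,\theta}^\top)\},$$
so that $\sum_iy_i=n(R_n-p)$. Let RSS be the residual sum of squares from regressing $y_i$ on $\ell_{i,\theta}$ without an intercept. Define
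$$g(\theta)=m_{p+1}(K_\theta),\qquad\kappa(\theta)=\frac{\partial^2g(\theta)}{\partial\theta_p^2},\qquad\widetilde R_n=\operatorname{sgn}\{\kappa(\widehat\theta)\}\frac{n(R_n-p)}{\sqrt{\mathrm{RSS}}}.$$
At an interior maximum, a smooth reparametrization changes $y_i$ only by a linear combination of the scores. Hence $R_n$ and $|\widetilde R_n|$ can be computed in any parametrization.

### 3.2 Asymptotic Properties

The two-stage estimator is generally inefficient, even without censoring (Genest and Werker, 2002), and estimating the margins contributes to its variance (Chen et al., 2010). Both effects vanish here.

**Theorem 2.** *Under R1–R5, $\widehat\theta\to\theta_0$ in probability. If $K_n=K_{\theta_n}$, then*
$$\big((n\varepsilon^{w_j})^{1/2}(\widehat\theta_j-\theta_{nj})\big)_{j\le p}\Rightarrow N(0,\Gamma_{[p]}^{-1}),$$
*and this vector differs by $o_p(1)$ from its counterpart for the maximum likelihood estimator with known margins.*

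Two further conditions are used for the IR statistic.

**C1.** The curvature $\kappa(\theta_0)$ is nonzero.

**C2.** Either $d\le p+1$ or $n\varepsilon^{p+2}\to\infty$.

Condition C2 always holds for pairs. Condition C1 is checked for standard families in Section 5.

**Theorem 3.** *Assume R1–R5, C1 and C2, and put $r_n=n^{-1/2}\varepsilon^{w/2-w_p}$. If $\delta_n\to\delta\in\mathbb R$, then*
$$\widetilde R_n\Rightarrow N(\delta,1),\qquad R_n-p=r_n\{\kappa(\theta_0)\,\sigma\,\sigma_p^{-2}\,\widetilde R_n+o_p(1)\}.$$
*If $\delta_n\to\pm\infty$, then $\widetilde R_n\to\pm\infty$ in probability.*

Under the null, $\delta_n=0$, so normal critical values apply without a bootstrap. A fixed alternative with $\gamma_n\ne0$ is detected whenever $n\varepsilon^w\to\infty$. Thus the rate in Theorem 1 is sharp.

### 3.3 Asymptotic Equivalence to the Log-Likelihood Ratio

The next theorem is the main result. The alternative enters its expansions only through the constants, while the statistic stays the same.

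**Theorem 4.** *Assume R1–R5 and C1.*

*(i) Suppose that C2 holds and $\delta_n\to\delta\in\mathbb R$. Put $\theta^*_{nj}=\theta_{nj}+\beta_j\gamma_n\varepsilon^{(w-w_j)/2}$. Then, under both $P_n$ and $P_{n,\theta_n^*}$,*
$$\log\frac{dP_n}{dP_{n,\theta_n^*}}=\delta\widetilde R_n-\frac{\delta^2}2+o_p(1).\tag{3}$$

*(ii) Suppose that $d\ge p+2$, $n\varepsilon^{p+2}\to\lambda\in(0,\infty)$ and $\gamma_n\to\gamma$. Put $g_0=g(\theta_0)$ and $\rho=\lambda\int e_{p+2}\,dG$. Let $M_n$ be the number of clusters with exactly $p+2$ observed events. Under $P_n$, $M_n$ converges in law to a Poisson variable with mean $(g_0+\gamma)\rho$, and*
$$n\varepsilon^{p+1}(R_n-p)=\frac{\kappa(\theta_0)}{\sigma_p^2}\Big(\frac{M_n}{g_0}-\rho\Big)+o_p(1),\tag{4}$$
$$\log\frac{dP_n}{dP_{n,\theta_n}}=M_n\log\Big(1+\frac\gamma{g_0}\Big)-\gamma\rho+o_p(1).\tag{5}$$

In both cases the log-likelihood ratio is asymptotically affine in the IR statistic. In case (ii), the statistic needs a Poisson calibration in place of a normal one.

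**Remark 2.** If C1 fails, replace $y_i$ by $Q_{p+1,D_i}(\widehat A_i)/K_{\widehat\theta,D_i}(\widehat A_i)$ and use $\sum_iy_i/\sqrt{\mathrm{RSS}}$. The limit laws of $\widetilde R_n$ and expansion (3) hold for this statistic, by the same proofs. The power bound below is therefore attainable for every family satisfying R3.

## 4 Optimal Test and Copula Selection

### 4.1 Power Envelope

Say that tests have asymptotic level $\alpha$ if their rejection probabilities under $P_{n,\theta_n'}$ have upper limit at most $\alpha$ whenever $\theta_n'\to\theta_0$. Such tests may use $K_n$, the margins and all censoring times. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 5.** *Assume R1–R5 and C1.*

*(i) Suppose that C2 holds and $\delta_n\to\delta\in[-\infty,\infty]$. Tests of asymptotic level $\alpha$ have power at most $\Phi(|\delta|-z_\alpha)+o(1)$ against $K_n$. The tests that reject for $\widetilde R_n>z_\alpha$ and for $\widetilde R_n<-z_\alpha$ have asymptotic level $\alpha$. They attain the bound for every alternative with $\delta\ge0$ and $\delta\le0$, respectively.*

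*(ii) In the setting of Theorem 4(ii), apply the randomized upper-tail Poisson test of size $\alpha$ to $M_n$, with null mean $g(\widehat\theta)\sum_ie_{p+2}(\widehat A_i)$. This test has asymptotic level $\alpha$ and the greatest limiting power against every alternative with $\gamma\ge0$. The lower-tail test has the same property for $\gamma\le0$.*

The sequence $K_n$ is arbitrary. By a subsequence argument, when $n\varepsilon^{w+1}\to0$ the optimality is uniform over alternatives that satisfy the bounds in R4, with $\theta_n$ in a compact interior set on which $\kappa\ne0$.

In case (i), the two-sided IR test has limiting power
$$\Phi(|\delta|-z_{\alpha/2})+\Phi(-|\delta|-z_{\alpha/2}).$$
It is thus at least as powerful as every test of level $\alpha/2$, including one designed for the true alternative.

### 4.2 Selection between Copula Families

Following Zhou (2021), consider choosing the family with the larger $P$-value, here $2\{1-\Phi(|\widetilde R_n|)\}$.

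**Theorem 6.** *Assume R1, R2, $d\le p+1$ and $n\varepsilon^w\to\lambda\in(0,\infty)$. Let two families satisfy R3 and C1 at a common interior point $\theta_0$, and suppose that*
$$\delta=\sigma\lambda^{1/2}\{g^{(1)}(\theta_0)-g^{(2)}(\theta_0)\}\ne0.$$
*If the true copula belongs to either family and its parameter tends to $\theta_0$, the larger $P$-value selects the wrong family with probability tending to $\Phi(-|\delta|/2)$. For every other rule, the upper limit of the error probability is at least $\Phi(-|\delta|/2)$ along some such sequence.*

## 5 Examples

### 5.1 Copula Families

Consider a frailty with mean one and second and third moments $\mu_2$ and $\mu_3$. Differentiating its Laplace transform gives $m_1=\mu_2$. It also gives $m_2=\mu_2^2-\mu_3$ for $d=2$, and $m_2=\mu_3$ for $d\ge3$. With $\theta=m_1>1$, the function $g$ is as follows.

| Family | $g(\theta)$, $d=2$ | $g(\theta)$, $d\ge3$ |
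|---|---|---|
| Clayton (gamma frailty) | $\theta-\theta^2$ | $2\theta^2-\theta$ |
| Frank, with $\theta=t/(1-e^{-t})$ | $-t\theta$ | $\theta^2+t\theta$ |
| Inverse Gaussian frailty | $-2\theta^2+3\theta-1$ | $3\theta^2-3\theta+1$ |
| Log-normal frailty | $\theta^2-\theta^3$ | $\theta^3$ |

Condition C1 holds throughout the table. For Frank, $1/\theta=\int_0^1e^{-ts}ds$, so $d^2(t\theta)/d\theta^2=\theta^3(1/\theta)''/(\theta')^3>0$, where primes denote derivatives in $t$.

For $p=2$, the cumulants of the power variance frailty family with mean one satisfy $\chi_4=2\chi_3^2/\chi_2-\chi_2\chi_3$. For fixed $m_1$, the coefficient $m_2$ is a nonconstant affine function of $\chi_3$. The coefficient $m_3$ is a nonzero multiple of $\chi_4$ plus an affine function of $\chi_3$; see the proof of Lemma 1. Hence C1 holds in every dimension.

### 5.2 Shape of the Censoring Distribution

For $d=2$ and $p=1$, formula (2) gives
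$$\delta_n^2=\frac{n\varepsilon^4\gamma_n^2J(G)}{\theta_0},\qquad J(G)=\min_c\iint_{\mathbb R_+^2}(x+y-c)^2\,G\{z_1\ge x,\ z_2\ge y\}\,dx\,dy.$$
If $Z_1=Z_2$ under $G$, then $J=\frac76EZ_1^4-(EZ_1^3)^2/EZ_1^2$. The following laws all have unit means, and hence the same event rate to first order.

| Scaled censoring times | $J(G)$ |
|---|---|
| Common and fixed | $1/6$ |
| Common and uniform on $[0,2]$ | $11/15$ |
| Independent and exponential | $2$ |
| Common and exponential | $10$ |

The required sample size is inversely proportional to $J$. This confirms, in the heavy-censoring limit, the conjecture of Zhou (2021) on the shape of the censoring distribution. The last two rows show that dependence between the censoring times matters too.

### 5.3 Clayton versus Frank

Take $\theta_0=3$. The Clayton copula then has Kendall's $\tau=0.5$, while the Frank copula has $t\approx2.82$ and $\tau\approx0.29$. For pairs with $\varepsilon^{-2}\ll n\ll\varepsilon^{-4}$, the two fitted values of $\tau$ converge to these numbers whichever family is true. By Theorem 1, no test can tell which value is right.

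Here $|\gamma_n|\approx2.46$. With a fixed censoring time, the limiting formula for 80% power at one-sided level 5% requires $n\approx18\varepsilon^{-4}$. At $\varepsilon=0.05$ this is about 2.9 million pairs. For triples, the two Poisson means are $15n\varepsilon^3$ and about $17.46n\varepsilon^3$, and roughly 130,000 clusters give the same limiting power.

## 6 Concluding Remarks

Under heavy censoring, the low power of the IR test against smooth alternatives reflects a lack of information in the data. Knowing the margins, the censoring times or the form of the alternative cannot improve on the one-sided test asymptotically. Larger clusters and more dispersed follow-up can improve power substantially.

The results have three limitations. First, they are limit theorems, and we make no claim about their numerical accuracy at the 70% censoring simulated by Zhou (2021). Second, positively dependent Gumbel, Joe and Gaussian copulas have unbounded densities at the relevant corner and are not covered. Neither are nonexchangeable copulas, for which more than one leading coefficient is free. Third, a fixed alternative may match the model in all of its first $p+1$ coefficients. No test detects it while $n\varepsilon^{w+1}\to0$, and we do not claim that the IR test is optimal against it at larger sample sizes.

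## References

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bickel, P. J., Ritov, Y., and Stoker, T. M. (2006). Tailor-made tests for goodness of fit to semiparametric hypotheses. *Ann. Statist.*, 34:721–741.

Can, S. U., Einmahl, J. H. J., and Laeven, R. J. A. (2020). Goodness-of-fit testing for copulas: A distribution-free approach. *Bernoulli*, 26:3163–3190.

Chen, X., Fan, Y., Pouzo, D., and Ying, Z. (2010). Estimation and model selection of semiparametric multivariate survival functions under general censorship. *J. Econometrics*, 157:129–142.

Chesher, A. (1983). The information matrix test: Simplified calculation via a score test interpretation. *Econom. Lett.*, 13:45–48.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, 52:865–872.

Emura, T., Lin, C.-W., and Wang, W. (2010). A goodness-of-fit test for Archimedean copula models in the presence of right censoring. *Comput. Statist. Data Anal.*, 54:3033–3043.

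Escanciano, J. C. and de Uña-Álvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: Maximum mean discrepancy over regular functionals. arXiv:2602.08108.

Fan, Z., Sun, Y., Wang, T., and Wu, Y. (2023). Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.*, 76:1208–1302.

Farrington, C. P., Unkel, S., and Anaya-Izquierdo, K. (2012). The relative frailty variance and shared frailty models. *J. R. Stat. Soc. B*, 74:673–696.

Genest, C. and Werker, B. J. M. (2002). Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models. In *Distributions with Given Marginals and Statistical Modelling*, 103–112. Kluwer.

Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Statist.*, 42:925–946.

Huang, W. and Prokhorov, A. (2014). A goodness-of-fit test for copulas. *Econometric Rev.*, 33:751–771.

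Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.*, 28:239–253.

Lancaster, T. (1984). The covariance matrix of the information matrix test. *Econometrica*, 52:1051–1053.

Oakes, D. (1989). Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.*, 84:487–493.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *J. Mach. Learn. Res.*, 8:761–773.

Shih, J. H. (1998). A goodness-of-fit test for association in a bivariate survival model. *Biometrika*, 85:189–200.

Shih, J. H. and Louis, T. A. (1995). Inferences on the association parameter in copula models for bivariate survival data. *Biometrics*, 51:1384–1399.

Sun, T., Cheng, Y., and Ding, Y. (2023). An information ratio-based goodness-of-fit test for copula models on censored data. *Biometrics*, 79:1713–1725.

Transtrum, M. K., Machta, B. B., and Sethna, J. P. (2011). Geometry of nonlinear least squares with applications to sloppy models and optimization. *Phys. Rev. E*, 83:036701.

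van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, H. (2020). Logistic regression for massive data with rare events. In *Proceedings of the 37th International Conference on Machine Learning*.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25.

Zhang, S., Okhrin, O., Zhou, Q. M., and Song, P. X.-K. (2016). Goodness-of-fit test for specification of semiparametric copula dependence models. *J. Econometrics*, 193:215–233.

Zhou, Q. M. (2021). Information matrix equivalence in the presence of censoring: A goodness-of-fit test for semiparametric copula models with multivariate survival data. arXiv:2109.09782.

Zhou, Q. M., Song, P. X.-K., and Thompson, M. E. (2012). Information ratio test for model misspecification in quasi-likelihood inference. *J. Amer. Statist. Assoc.*, 107:205–213.

# Appendix

Probabilities refer to $P_n$ unless stated otherwise. Constants $c,C>0$ do not depend on $n$, and $\langle x\rangle=1+|x|$. We write $K_\theta^j=\partial K_\theta/\partial\theta_j$ and $K_\theta^{jk}=\partial^2K_\theta/\partial\theta_j\partial\theta_k$.

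By R2 there are $\eta_n\to0$ with $n\Pr(\varepsilon|Z|>\eta_n)\to0$. Conditioning each cluster on $\varepsilon|Z|\le\eta_n$ changes the law of the sample by $o(1)$ in total variation, under every copula. It preserves R1, R2 and the likelihood ratios. We therefore assume throughout that $\varepsilon|Z|\le\eta_n\le\eta$.

## A Proof of Theorem 1

Let $c_\nu(f)$ be the Taylor coefficient of $a^\nu$ at zero, and define the *weight*
$$\operatorname{wt}(\nu)=2|\nu|-|\operatorname{supp}\nu|.$$
The least weight in degree $k+1$ is $w_k$, and $w_{k+1}-w_k\in\{1,2\}$.

For $2\le v\le w+1$, let $\mathcal F_v$ consist of those $f\in C^N(I)$ whose coefficients with $|\nu|<N$ vanish whenever $\operatorname{wt}(\nu)<v$ or $|\operatorname{supp}\nu|\le1$. This is a closed subspace. The *leading part* of $f\in\mathcal F_v$ is the collection of polynomials
$$[f]_{v,D}(x)=\sum_{\operatorname{supp}\nu=D,\ \operatorname{wt}(\nu)=v}c_\nu(f)\,(x^\nu)_D.$$
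Direct differentiation shows that $Q_k\in\mathcal F_{w_k}$ has leading part $\varphi_k$.

**Lemma 1.** *Put $v_{jk}=w_{\max(j,k)+1}+\mathbf 1\{j=k<p\}$ for $j,k\le p$. Then*
$$K_\theta^j-Q_j\in\mathcal F_{w_j+1},\qquad K_\theta^{jk}\in\mathcal F_{v_{jk}},$$
$$K_\theta^{pp}-\kappa(\theta)Q_{p+1}\in\mathcal F_{w+1},\qquad\Delta_n-\gamma_nQ_{p+1}\in\mathcal F_{w+1}.$$
*Moreover,*
$$v_{jk}-w_j-w_k\ge w-2w_p+1\qquad\text{for }(j,k)\ne(p,p).\tag{6}$$

*Proof.* Uniform margins fix all coefficients with $|\operatorname{supp}\nu|\le1$. The other indices of weight at most $w_2$ form two permutation orbits. One is the orbit of $a_1a_2$. The other is the orbit of $a_1^2a_2$ if $d=2$, and of $a_1a_2a_3$ if $d\ge3$. Every smooth exchangeable copula therefore satisfies
$$K-\Big(1-\sum_ra_r\Big)-m_1(K)Q_1-m_2(K)Q_2\in\mathcal F_{w_2+1}.\tag{7}$$
For $p=1$, the four inclusions follow by differentiating (7) in $\theta$ and by subtraction.

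Let $p\ge2$. Rescale the generator so that $\bar\psi=1-\psi$ has Taylor expansion $s+b_1s^2+b_2s^3+\cdots$. Then
$$K(a)=1-\bar\psi\Big\{\sum_r\bar\psi^{-1}(a_r)\Big\}.$$
The coefficient of degree $k+1$ in $\bar\psi^{-1}$ is $-b_k$ plus a polynomial in $b_1,\dots,b_{k-1}$. Hence the part of $K$ of degree $k+1$ is
$$-b_k\Big\{\Big(\sum_ra_r\Big)^{k+1}-\sum_ra_r^{k+1}\Big\}$$
plus a form whose coefficients are polynomials in $b_1,\dots,b_{k-1}$. Replacing $\bar\psi(s)$ by $\bar\psi(ts)/t$ multiplies $b_j$ by $t^j$ and this part of $K$ by $t^k$. The coefficient polynomials are thus homogeneous of degree $k$ when $b_j$ is given degree $j$.

Apply $m_k$ and solve the resulting triangular system for the $b_k$. For $k\le p+1$, the part of degree $k+1$ becomes
$$m_k(K)\,Q_k+\Pi_k\{m_1(K),\dots,m_{k-1}(K)\},\tag{8}$$
where $\Pi_k$ is a universal polynomial map with the same homogeneity. In particular, $\Pi_{k+1}$ is affine in $m_k$ when $k\ge2$, because $2k>k+1$.

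By (8), $K_\theta^j-Q_j$ has no terms of degree at most $j+1$, and $\Delta_n-\gamma_nQ_{p+1}$ has none of degree at most $p+2$. For $j\le k$, $K_\theta^{jk}$ has none of degree at most $k+1$. In addition,
$$K_\theta^{kk}-\frac{\partial^2m_{k+1}(K_\theta)}{\partial\theta_k^2}\,Q_{k+1}\in\mathcal F_{w_{k+1}+1}.$$
This follows from (7) if $k=1$, and from the affineness of $\Pi_{k+1}$ if $k\ge2$. The displayed second derivative is zero for $k<p$ and equals $\kappa(\theta)$ for $k=p$. This proves the inclusions.

For (6), take $j\le k$. We need $(v_{jk}-w_k)+(w_p-w_j)>w-w_p$. If $j<k=p$, this holds because $w_p>w_j$. If $k<p$, the left side is at least 3 and the right side is at most 2. ∎

**Lemma 2.** *For $f\in\mathcal F_v$ and $\varepsilon x\in I$,*
$$\big|\varepsilon^{(|D|-v)/2}f_D(\varepsilon x)-[f]_{v,D}(x)\big|\le C\varepsilon^{1/2}\|f\|\langle x\rangle^N,\tag{9}$$
$$|f_D(\varepsilon x)|+|(\nabla f_D)(\varepsilon x)|\le C\varepsilon^{v/2-|D|}\|f\|\langle x\rangle^N.\tag{10}$$
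*In addition,*
$$E\{f_D(A)/K_{n,D}(A)\mid Z\}=0,\qquad E(\varepsilon^{-|D|}\mid Z)\le C\langle Z\rangle^d.\tag{11}$$

*Proof.* Expand $f$ to degree $N-1$. A monomial $a^\nu$ contributes to $f_D$ only if $D\subset\operatorname{supp}\nu$. In (9) it carries the factor $\varepsilon^{(2|\nu|-|D|-v)/2}$. The exponent is zero if $D=\operatorname{supp}\nu$ and $\operatorname{wt}(\nu)=v$, and is at least $1/2$ otherwise. In (10) the exponent is at least $|\nu|-1-|D|$, and $|\nu|-1\ge\operatorname{wt}(\nu)/2\ge v/2$ because $|\operatorname{supp}\nu|\ge2$.

The Taylor remainder obeys the same bounds with $N$ in place of $|\nu|$. This suffices because $v\le2p+3$ gives $2N-d\ge v+1$ and $N-1\ge v/2$.

The first expectation in (11) equals
$$\sum_D\int_{\prod_{r\in D}[0,\varepsilon Z_r]}f_D(a_D,\varepsilon Z_{D^c})\,da_D=f(0)=0,$$
by the fundamental theorem of calculus in each coordinate. The second bound holds because the pattern $D$ has conditional probability at most $C\varepsilon^{|D|}\prod_{r\in D}Z_r$. ∎

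**Proof of Theorem 1.** By (9), (11) and $A_r\le\varepsilon Z_r$,
$$E\big[\{f_D(A)/K_{n,D}(A)\}^2\big]\le C\varepsilon^v\|f\|^2\qquad\text{for }f\in\mathcal F_v.\tag{12}$$
We have $dP_{n,\theta_n}/dP_n=\prod_i(1-x_i)$, where $x_i=\Delta_{n,D_i}(A_i)/K_{n,D_i}(A_i)$. Since $\Delta_n\in\mathcal F_w$, the $x_i$ are independent and centered. The variance of the product is at most $\exp(Cn\varepsilon^w\|\Delta_n\|^2)-1$, which tends to zero. ∎

## B Proof of Theorem 2

From now on we assume R1–R5. In particular, $n\varepsilon^2\to\infty$.

**Lemma 3.** *With probability tending to one, all $\widehat A_i$ lie in $I$. For fixed $q>0$, put $\Omega_i=\varepsilon^{-|D_i|}(\langle Z_i\rangle+|\widehat A_i|/\varepsilon)^q$. Then*
$$\frac1n\sum_i\Omega_i=O_p(1),\qquad\frac1n\sum_i\Omega_i|\widehat A_i-A_i|=O_p\{(\varepsilon/n)^{1/2}\}.$$

*Proof.* Fix a coordinate $r$. Almost surely $\widehat A_{ir}=\widehat F(A_{ir})$, where $\widehat F$ is the Kaplan–Meier distribution function computed on the $A$-scale. On this scale the cumulative hazard is $\Lambda(t)=-\log(1-t)$, which is at most $2t$ for $t\le1/2$.

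The Nelson–Aalen estimator satisfies $\widehat F\le\widehat\Lambda$ and $E\widehat\Lambda(t)\le2\min(t,\eta_n)$. This proves the first assertion. It also gives $\sum_{j\ge0}4^{-j}\widehat\Lambda(2^j\varepsilon)=O_p(\varepsilon)$. By monotonicity, $\widehat F(t)\le O_p(\varepsilon)(1+t/\varepsilon)^2$ uniformly in $t$. Hence, uniformly in $i$,
$$\Omega_i\le O_p(1)\,\varepsilon^{-|D_i|}\langle Z_i\rangle^{2q}.\tag{13}$$
The bound on the first sum now follows from (11).

For the second sum, condition on cluster $i$ and write $a=A_{ir}$. Let $\mathcal N$ and $\mathcal R$ be the counting and at-risk processes of coordinate $r$ in the other clusters. Then $\mathcal M=\mathcal N-\int\mathcal R\,d\Lambda$ is a martingale with predictable variation $\int\mathcal R\,d\Lambda$.

Let $\widetilde F$ be the product-limit distribution function with hazard increments $d\mathcal N/(1+\mathcal R)$. It omits only the possible jump of cluster $i$, so $|\widehat F(a)-\widetilde F(a)|\le1/\{1+\mathcal R(a)\}$. Duhamel's identity (Andersen et al., 1993, Section II.6) gives
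$$\widetilde F(a)-a=\int_0^a\frac{(1-a)\{1-\widetilde F(t-)\}}{1-t}\cdot\frac{d\mathcal M(t)-d\Lambda(t)}{1+\mathcal R(t)}.$$
The first factor is predictable and lies in $[0,1]$. Let $b$ be the conditional mean of $1/\{1+\mathcal R(a)\}$. Since $\mathcal R$ is nonincreasing, the martingale isometry yields
$$E(|\widehat A_{ir}-a|\mid Y_i,Z_i)\le(2ab)^{1/2}+2b.$$

Let $\bar G_{ir}$ be the function $z\mapsto\Pr(Z_r\ge z)$ evaluated at $Z_{ir}$. The variable $\mathcal R(a)$ is binomial with $n-1$ trials and success probability at least $\bar G_{ir}/2$. Therefore
$$b\le\min\{1,2/(n\bar G_{ir})\}\le\{2/(n\bar G_{ir})\}^{3/4}.$$
For large $n$ we have $n^{-3/4}\le(\varepsilon/n)^{1/2}$. Use the first bound on $b$ under the square root and the second in the other term. As $a\le\varepsilon Z_{ir}$, we obtain
$$E(|\widehat A_{ir}-A_{ir}|\mid Y_i,Z_i)\le C(\varepsilon/n)^{1/2}\langle Z_i\rangle\,\bar G_{ir}^{-3/4}.$$
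Finally, $\Pr(\bar G_{ir}\le t)\le t$, so $E\bar G_{ir}^{-7/8}\le8$. The second bound follows from (13), (11), Hölder's inequality and R2. ∎

Let $L$ and $\tilde L$ range over $K_n$ and the $K_\theta$. For $f\in\mathcal F_v$ and $\tilde f\in\mathcal F_{\tilde v}$, define
$$U_v(f;L)=\frac1{(n\varepsilon^v)^{1/2}}\sum_i\frac{f_{D_i}}{L_{D_i}}(\widehat A_i),\qquad B_{v,\tilde v}(f,\tilde f;L,\tilde L)=\frac1{n\varepsilon^{(v+\tilde v)/2}}\sum_i\frac{f_{D_i}\tilde f_{D_i}}{L_{D_i}\tilde L_{D_i}}(\widehat A_i).$$
For $k\le p+1$ and a polynomial $\pi$ in $(x_r)_{r\in D}$, define
$$\xi_k=\frac1{(n\varepsilon^{w_k})^{1/2}}\sum_i\frac{Q_{k,D_i}}{K_{n,D_i}}(A_i),\qquad\mu_{n,D}(\pi)=\frac1{n\varepsilon^{|D|}}\sum_{i:D_i=D}\pi(A_i/\varepsilon).$$
Write $\xi=(\xi_1,\dots,\xi_p)^\top$. By (11) and (12), every $\xi_k$ is $O_p(1)$.

**Lemma 4.**

*(a) Let $\theta\mapsto f_\theta\in\mathcal F_v$ be nonrandom, bounded and Lipschitz in $\|\cdot\|$, uniformly in $n$. Then $\sup_\theta|U_v(f_\theta;K_n)|=O_p(1)$. If also $v=w_k$ and $f_\theta-m_k(f_\theta)Q_k\in\mathcal F_{v+1}$, then $U_v(f_\theta;K_n)=m_k(f_\theta)\xi_k+o_p(1)$ uniformly in $\theta$.*

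*(b) Uniformly over $L,\tilde L$ and over $f,\tilde f$ in bounded sets,*
$$B_{v,\tilde v}(f,\tilde f;L,\tilde L)=\sum_D\frac{\mu_{n,D}([f]_{v,D}[\tilde f]_{\tilde v,D})}{L_D(0)\tilde L_D(0)}+o_p(1)=O_p(1).$$
*If $n\varepsilon^{|D|}\to\infty$, then $\mu_{n,D}(\pi)=K_{n,D}(0)\int\pi\bar G_D+o_p(1)$ for each $\pi$.*

*(c) In (b), suppose that $f,\tilde f$ have leading parts $\varphi_j,\varphi_k$ at weights $w_j,w_k$, and that any parameter of $L$ or $\tilde L$ tends to $\theta_0$ in probability. Then $B_{w_j,w_k}\to\Gamma_{jk}$ in probability if $\min(j,k)\le p$. Under C2 this also holds for $j=k=p+1$, provided that $\delta_n$ is bounded or $(L,\tilde L)=(K_\theta,K_n)$.*

*(d) We have $\xi\Rightarrow N(0,\Gamma_{[p]})$. If C2 holds and $\delta_n$ is bounded, then $(\xi_k)_{k\le p+1}\Rightarrow N(0,\Gamma)$. In both cases the covariances converge and the summands satisfy the Lindeberg condition.*

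*Proof.* (a) By (10), the mean value theorem and Lemma 3, replacing $\widehat A_i$ by $A_i$ changes $U_v$ by at most
$$Cn^{-1/2}\sum_i\Omega_i|\widehat A_i-A_i|=O_p(\varepsilon^{1/2}).$$
The functions $\varepsilon^{-v/2}f_{\theta,D}(A)/K_{n,D}(A)$ are centered. Both their absolute values and their Lipschitz constants in $\theta$ are bounded by $F=C\varepsilon^{-|D|/2}\langle Z\rangle^N$, and $EF^2=O(1)$.

For a class with these two bounds, indexed by a bounded subset of $\mathbb R^p$, the expected supremum of the empirical process is at most $C(EF^2)^{1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). This proves the first claim. For the second, apply the first to $f_\theta-m_k(f_\theta)Q_k$ and use $U_v=\varepsilon^{1/2}U_{v+1}$ on $\mathcal F_{v+1}$.

(b) Use (9), and replace the denominators by their values at zero. The error is at most $C\varepsilon^{1/2}n^{-1}\sum_i\Omega_i=o_p(1)$, for a sufficiently large $q$. Replacing $\widehat A_i/\varepsilon$ by $A_i/\varepsilon$ in the resulting polynomials costs $O_p\{(n\varepsilon)^{-1/2}\}$, by Lemma 3. These polynomials have bounded degrees and coefficients, and $E|\mu_{n,D}(\pi)|=O(1)$ for each monomial $\pi$. This proves the display. Furthermore,
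$$E\mu_{n,D}(\pi)=E\int_{\prod_{r\in D}[0,Z_r]}\pi(x)K_{n,D}(\varepsilon x,\varepsilon Z_{D^c})\,dx=K_{n,D}(0)\int\pi\bar G_D+o(1),$$
since all moments of $Z$ converge. The variance is $O\{1/(n\varepsilon^{|D|})\}$.

(c) Suppose that $j\le p$. Only patterns with $|D|=s_j\le w_p$ contribute. For these, $n\varepsilon^{|D|}\to\infty$ and $K_{n,D}(0)=\theta_{n,s_j-1}\to K_{\theta_0,D}(0)$, so (b) applies. The same argument covers $j=k=p+1$ if $d\le p+1$, because then $s_{p+1}=s_p$.

If $d\ge p+2$, the relevant patterns have $|D|=p+2=w$, and $K_{n,D}(0)=g(\theta_n)+\gamma_n$. Condition C2 gives $n\varepsilon^w\to\infty$. If $\delta_n$ is bounded, it follows that $\gamma_n\to0$. If instead $(L,\tilde L)=(K_\theta,K_n)$, the factor $K_{n,D}(0)$ cancels. Either way the limit is $\Gamma_{p+1,p+1}$.

(d) The covariances converge by (9) and the expectation calculations in (b) and (c). For the summands of $\xi_k$, patterns with $|D|\ne s_k$ contribute $O(\varepsilon)$ to the sum of second moments. Patterns with $|D|=s_k$ contribute $O\{1/(n\varepsilon^{s_k})\}=o(1)$ to the sum of fourth moments. These two facts imply the Lindeberg condition. ∎

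**Proof of Theorem 2.** Put
$$u_n=(n\varepsilon^w)^{1/2}\gamma_n,\qquad\bar u_n=1+|u_n|,\qquad h_j(\theta)=(n\varepsilon^{w_j})^{1/2}(\theta_j-\theta_{nj}).$$
We have
$$K_\theta-K_{\theta_n}=\sum_j(\theta_j-\theta_{nj})f_\theta^j,\qquad f_\theta^j=\int_0^1K^j_{\theta_n+t(\theta-\theta_n)}\,dt.\tag{14}$$
The functions $f^j_\theta$ are bounded and Lipschitz in $\theta$, and $f_\theta^j-Q_j\in\mathcal F_{w_j+1}$.

Insert (14) into the identity
$$\frac1{K_{\theta,D}}=\frac1{K_{n,D}}+\frac{(K_n-K_\theta)_D}{K_{\theta,D}K_{n,D}}.$$
Uniformly in $\theta$ and in bounded $f\in\mathcal F_v$, this gives
$$\begin{aligned}U_v(f;K_\theta)={}&U_v(f;K_n)+u_nB_{v,w}(f,Q_{p+1};K_\theta,K_n)\\&-\sum_jh_j(\theta)B_{v,w_j}(f,f_\theta^j;K_\theta,K_n)+o_p(\bar u_n).\end{aligned}\tag{15}$$
The remainder comes from $\Delta_n-\gamma_nQ_{p+1}\in\mathcal F_{w+1}$. By Lemma 4(b) it is $O_p\{(n\varepsilon^{w+1})^{1/2}\|\Delta_n\|\}$, which is $o_p(\bar u_n)$ by (1).

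Write $h=h(\widehat\theta)$. The ratios $K_{\theta,D}/K_{\theta_n,D}$ are uniformly bounded, and $\log(1+x)\le x-cx^2$ for $-1<x\le C$. Since $\widehat\theta$ is a maximizer,
$$0\le\sum_jh_jU_{w_j}(f^j_{\widehat\theta};K_{\theta_n})-c\sum_{j,k}h_jh_kB_{w_j,w_k}(f^j_{\widehat\theta},f^k_{\widehat\theta};K_{\theta_n},K_{\theta_n}).$$
By (15) and Lemma 4, the first sum is $|h|\,O_p(\bar u_n)$, and the matrix in the second converges to $\Gamma_{[p]}$. Thus $h=O_p(\bar u_n)$. As $\gamma_n$ is bounded,
$$\widehat\theta_j-\theta_{nj}=O_p\{(n\varepsilon^{w_j})^{-1/2}+\varepsilon^{(w-w_j)/2}\}=o_p(1).$$

With probability tending to one, $\widehat\theta$ is therefore interior and $U_{w_k}(K^k_{\widehat\theta};K_{\widehat\theta})=0$ for $k\le p$. Applying (15) and Lemma 4 to these equations gives
$$h=\Gamma_{[p]}^{-1}\xi+u_n\beta+o_p(\bar u_n).\tag{16}$$
Under the null, $u_n=0$, and Lemma 4(d) gives the limit law. Lemma 3 also holds with $\widehat A_i$ replaced by $A_i$. The estimator with known margins therefore satisfies (16) with the same $\xi$. ∎

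## C Proof of Theorem 3

Let a superscript $\circ$ indicate that entry $(j,k)$ of a matrix is multiplied by $\varepsilon^{-(w_j+w_k)/2}$. Applying this scaling to both information matrices leaves $R_n$ unchanged. Lemma 4(c) gives $\widehat{\mathbf V}^\circ\to\Gamma_{[p]}$.

Entry $(j,k)$ of $\ell_{i,\theta\theta}+\ell_{i,\theta}\ell_{i,\theta}^\top$ is $(K^{jk}_{\widehat\theta,D_i}/K_{\widehat\theta,D_i})(\widehat A_i)$. Consequently,
$$(\widehat{\mathbf V}^\circ-\widehat{\mathbf S}^\circ)_{jk}=n^{-1/2}\varepsilon^{(v_{jk}-w_j-w_k)/2}\,U_{v_{jk}}(K^{jk}_{\widehat\theta};K_{\widehat\theta}).$$
Each $U$ here is $O_p(\bar u_n)$, by (15). Its multiplier is $r_n$ for $(j,k)=(p,p)$, and by (6) it is at most $\varepsilon^{1/2}r_n$ otherwise. Moreover,
$$r_n^2=\frac{\varepsilon^{w-w_p}}{n\varepsilon^{w_p}}\to0,\qquad r_n|u_n|=|\gamma_n|\varepsilon^{w-w_p}\to0.$$
Hence $\widehat{\mathbf S}^\circ\to\Gamma_{[p]}$. Since $(\Gamma_{[p]}^{-1})_{pp}=\sigma_p^{-2}$,
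$$R_n-p=r_n\{\sigma_p^{-2}U_w(K^{pp}_{\widehat\theta};K_{\widehat\theta})+o_p(\bar u_n)\}.\tag{17}$$
Condition C2 has not been used so far.

Put $W_n=(\xi_{p+1}-\beta^\top\xi)/\sigma$. The leading part of $K^{pp}_{\widehat\theta}$ is $\kappa(\widehat\theta)\varphi_{p+1}$. By (15), (16) and Lemma 4,
$$\begin{aligned}U_w(K^{pp}_{\widehat\theta};K_{\widehat\theta})&=\kappa(\theta_0)\Big\{\xi_{p+1}+u_n\Gamma_{p+1,p+1}-\sum_j\Gamma_{p+1,j}h_j\Big\}+o_p(\bar u_n)\\&=\kappa(\theta_0)\,\sigma\,(W_n+\delta_n)+o_p(\bar u_n).\end{aligned}\tag{18}$$

It remains to treat RSS. By (6) and Lemma 4(b), the vector $(y_i/(nr_n))_{i\le n}$ differs by $o_p(1)$ in Euclidean norm from
$$\sigma_p^{-2}(n\varepsilon^w)^{-1/2}\big((K^{pp}_{\widehat\theta,D_i}/K_{\widehat\theta,D_i})(\widehat A_i)\big)_{i\le n}.$$
Scale the $j$th score vector by $(n\varepsilon^{w_j})^{-1/2}$, which does not change the regression residuals. If $\delta_n$ is bounded, Lemma 4(c) gives the limits of all inner products among these $p+1$ vectors. Taking the Schur complement yields
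$$\mathrm{RSS}/(nr_n)^2\to\kappa(\theta_0)^2\sigma^2\sigma_p^{-4}.$$
Together with (17) and (18), this proves
$$\widetilde R_n=W_n+\delta_n+o_p(1).\tag{19}$$
Lemma 4(d) gives $W_n\Rightarrow N(0,1)$, and both assertions for finite $\delta$ follow.

If $|\delta_n|\to\infty$, the calculation of RSS changes only when $d\ge p+2$. Then $\beta=0$, and Lemma 4(b) introduces the extra factor $m_{p+1}(K_n)/g(\theta_0)$. This factor is bounded above and away from zero. Since $W_n=O_p(1)$, (17) and (18) show that $\widetilde R_n$ diverges with the sign of $\delta_n$. ∎

## D Proof of Theorem 4

**Part (i).** We have $dP_{n,\theta_n^*}/dP_n=\prod_i(1-x_i)$, where
$$x_i=(K_n-K_{\theta_n^*})_{D_i}(A_i)/K_{n,D_i}(A_i).$$
Write $W_n=\sum_i\omega_i$, with $\omega_i$ the contribution of cluster $i$. Since $h(\theta_n^*)=u_n\beta$, Lemma 1 and (14) give $x_i=\delta_n\omega_i+x_i'$. The $x_i'$ are independent and centered. By (12) and (1),
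$$\sum_iE(x_i')^2\le C(n\varepsilon^{w+1}\|\Delta_n\|^2+\varepsilon u_n^2)\to0.$$
Lemma 4(d) implies that $\sum_i\omega_i^2\to1$ and $\max_i|\omega_i|\to0$ in probability. Expanding the logarithm gives
$$\log\frac{dP_n}{dP_{n,\theta_n^*}}=-\sum_i\log(1-x_i)=\delta W_n+\frac{\delta^2}2+o_p(1).$$
With (19), this is (3) under $P_n$. The ratio $dP_{n,\theta_n^*}/dP_n$ has a strictly positive limit in law with mean one. By Le Cam's first lemma the two sequences are mutually contiguous, so (3) holds under both.

**Part (ii).** Here $w=p+2$ and $w_p=p+1$. For $|D|=p+2$ we have $Q_{p+1,D}=1$ and $K_{n,D}(A)=g_0+\gamma+o(1)$ uniformly. Also, $g_0>0$ and $g_0+\gamma>0$ by R3 and R4. The variable $M_n$ is binomial with mean tending to $(g_0+\gamma)\rho$, which gives the Poisson limit.

Let $q_i=Q_{p+1,D_i}(A_i)/K_{n,D_i}(A_i)$. It vanishes when $|D_i|>p+2$. The $q_i$ with $|D_i|=p+2$ sum to $M_n/(g_0+\gamma)+o_p(1)$, and their expected sum tends to $\rho$. By (11), the expected sum of the remaining $q_i$ tends to $-\rho$. By (9), their expected sum of squares is $O(n\varepsilon^{w+1})=o(1)$. Hence
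$$\sum_{|D_i|\ne p+2}q_i=-\rho+o_p(1),\qquad\sum_{|D_i|\ne p+2}q_i^2=o_p(1).\tag{20}$$

Apply (15) to $K^{pp}_{\widehat\theta}$. The terms involving $h_j$ are $o_p(1)$, because $u_n$ is bounded and $\Gamma_{j,p+1}=0$ for $j\le p$. Lemma 4(a), (b) and (20) give
$$(n\varepsilon^w)^{1/2}U_w(K^{pp}_{\widehat\theta};K_{\widehat\theta})=\kappa(\theta_0)\Big\{\frac{M_n}{g_0+\gamma}-\rho+\frac{\gamma M_n}{g_0(g_0+\gamma)}\Big\}+o_p(1).$$
The expression in braces equals $M_n/g_0-\rho$. Now (17) proves (4).

Finally, $dP_{n,\theta_n}/dP_n=\prod_i(1-\gamma_nq_i-x_i')$, where the $x_i'$ are independent and centered with $\sum_iE(x_i')^2\to0$. Each of the $M_n=O_p(1)$ clusters with $p+2$ events contributes
$$-\log\{1-\gamma/(g_0+\gamma)\}+o_p(1)=\log(1+\gamma/g_0)+o_p(1)$$
to $\log(dP_n/dP_{n,\theta_n})$. By (20), the other clusters together contribute $-\gamma\rho+o_p(1)$. This proves (5). ∎

## E Proofs of Theorems 5 and 6

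**Proof of Theorem 5.** The case of infinite $\delta$ follows from Theorem 3. Otherwise, let $P_n^*$ be the null law in the relevant part of Theorem 4. Its parameter tends to $\theta_0$. For any test $\mathcal T_n$ with values in $[0,1]$ and any $t>0$,
$$E_{P_n}\mathcal T_n\le t\,E_{P_n^*}\mathcal T_n+E_{P_n}(1-t\,dP_n^*/dP_n)_+.$$
By Theorem 4, the last term converges to its value in the limiting problem. That problem is $N(0,1)$ against $N(\delta,1)$ in case (i), and Poisson mean $g_0\rho$ against $(g_0+\gamma)\rho$ in case (ii). Take $t$ to be its Neyman–Pearson threshold at level $\alpha$. The upper limit of the power is then at most the power of the corresponding one-sided normal or Poisson test.

In case (i), Theorem 3 shows that the IR tests have the stated level and attain this power.

In case (ii), Lemma 3 allows us to replace $\widehat A_i$ by $A_i$ in $n^{-1}\sum_ie_{p+2}(\widehat A_i/\varepsilon)$. We have $A_i=\varepsilon Z_i$ outside an event of probability $O(\varepsilon)$, and all moments of $Z_i$ are bounded. The average therefore converges to $\int e_{p+2}\,dG$, and the estimated null mean converges to $g_0\rho$. For each count, the critical function of the randomized Poisson test is continuous in the null mean. Its level and power thus converge to those of the limiting test. ∎

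**Proof of Theorem 6.** Since $d\le p+1$, the matrix $\Gamma$ depends only on $\theta_0$ and $G$. The variable $W_n$ is therefore the same for both families. Conditions R4, R5 and C2 hold for both.

If the first family is true, (19) shows that the two statistics are $W_n+o_p(1)$ and $W_n+\delta+o_p(1)$. The error probability tends to
$$\Pr(|W+\delta|<|W|)=\Phi(-|\delta|/2),\qquad W\sim N(0,1).$$
The case where the second family is true is symmetric.

For the lower bound, let $P_n$ correspond to the first family at $\theta_0$. Let $P_n^*$ be the member of the second family given by Theorem 4(i). The two error probabilities of any rule sum to at least $E_{P_n}\min(1,dP_n^*/dP_n)$. By (3) this converges to $2\Phi(-|\delta|/2)$, so one of them has upper limit at least $\Phi(-|\delta|/2)$. ∎
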